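# A square-root law for the agnostic approximation of monomials, tight under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learning sample over $n$ Boolean variables whose positive class is not the heavier one. Let $\mu$ be the error of the default class, $err_*$ the error of the best monomial, and $g=\ln(\mu/(\mu-err_*))$. We give a polynomial time algorithm that finds a monomial beating the default class by at least $(\mu-err_*)/\rho$, where $\rho=2(2n+1)^{\sqrt{6ng}}$.

The square root is optimal under the Satisfiability Hypothesis (SH), which excludes time $2^{O(N^{1-\delta})}$ for 3SAT with $N$ clauses, for every $\delta>0$. More precisely, for each $\gamma\in[0,1)$, on samples with $g\le n^\gamma$, ratio $2^{n^K}$ becomes achievable at the threshold $K=(1+\gamma)/2$. Under SH we also determine the threshold for sub-exponential time algorithms. The lower bounds hold with uniform weights. For $\gamma\ge1/3$ they hold for every rational $\mu\in(0,1/2)$; for smaller $\gamma$, the hard samples may have a very rare positive class. As a by-product, under SH, hitting set on $n$ vertices has no polynomial time $n^{1/2-\epsilon}$-approximation, and this exponent is optimal.

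*Keywords:* Agnostic learning; Monomials; Self-improving reductions; List recovery

## 1. Introduction

A *learning sample* $LS$ is a set of $m$ examples. Each example is an observation in $\{0,1\}^n$ with a class, positive or negative; an observation may occur with both classes. Examples have positive weights that sum to one, and $w^+$ and $w^-$ denote the weights of the two classes. The error $err_h$ of a hypothesis $h$ is the weight of the examples it misclassifies. We study the class $\mathcal M$ of *monomials*, or conjunctions of literals. Two errors serve as landmarks:

$$err_*=\min_{h\in\mathcal M}err_h,\qquad \mu=\min\{w^+,w^-\}.$$

The second is the error of the *default class*, which requires no learning. Nock and Nielsen [16] proposed to judge an algorithm by how much of the interval $[err_*,\mu]$ it recovers. A hypothesis has *ratio* $\rho$ when

$$\mu-err_h\ \ge\ (\mu-err_*)/\rho. \tag{1}$$

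As in their reductions, we assume throughout that $w^+\le w^-$, so that monomials describe the minority class.

When $err_*=0$, ratio 1 is easy [19]. In general, memorizing one observation gives ratio $2^n$. Under a sub-exponential time assumption, [16] rules out ratio $2^{n^K}$ for some $K>0$, and observes that this might be close to the trivial ratio. Two questions remain. The first is the true value of $K$, since the proof in [16] gives $K<1/4$. The second is the role of $err_*$. In the hard samples of [16], even the best monomial removes a vanishing fraction of the default error, so these samples say nothing about instances that contain a good rule.

Other work uses different measures. It is NP-hard to reach error $1/2-\epsilon$ when $err_*\le\epsilon$, using a monomial [8] or even a halfspace [9]. The error itself can be approximated within about $n^{1/3}$ by a general hypothesis [2], and by a monomial if we ignore factors polylogarithmic in $m$ [5]. For constant $\epsilon$, error $err_*+\epsilon$ is attainable in time $2^{\tilde O(n^{1/3})}$ with hypotheses that are not monomials [4,6]. None of these results locates the best ratio in (1).

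We show that this ratio is governed by the number $g=\ln(\mu/(\mu-err_*))$, which records the position of $err_*$ in $[0,\mu]$:

- a deterministic polynomial time algorithm achieves ratio $2(2n+1)^{\sqrt{6ng}}$, without knowing $g$;
- under SH (Section 2), for every $\gamma\in[0,1)$ and $K<(1+\gamma)/2$, no polynomial time algorithm achieves ratio $2^{n^K}$ on samples with $g\le n^\gamma$. The threshold is thus $1/2$ when $err_*\le\mu/100$, and $1$ when nothing is promised;
- if an extra time factor $2^{O(n^\tau)}$ is allowed, with $\tau<1$, the threshold under SH becomes $\min\{(1+\gamma)/2,\,1+\gamma-\tau\}$;
- the lower bounds hold with uniform weights, and even if the output may be a disjunction of $2^{n^K}$ monomials. For $\gamma\ge1/3$, they hold for any prescribed rational $\mu\in(0,1/2)$.

For $\gamma<1/3$, our lower bound is a worst case over $\mu$. We do not determine the threshold for constant $\mu$ in this range.

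The product construction of [16] spends new variables on each factor, and cannot go beyond $K=1/2$. Our self-improving reduction reuses the same variables. It needs a starting instance whose gap is polynomial and whose size is nearly optimal for that gap. The main technical step builds such an instance of hitting set. The closest earlier result we know is due to Nelson [15], who obtained a gap $2^{\log^{1-o(1)}n}$ on $n$ vertices under a sub-exponential time assumption. Under SH we obtain $n^{1/2-\epsilon}$.

Section 2 fixes the model. Section 3 gives the algorithm, the reductions and their consequences, and Section 4 concludes. The Appendix contains the remaining proofs.

## 2. Agnostic approximation

The *gain* of a hypothesis is the weight of the positive examples it accepts, minus the weight of the negative examples it accepts. Since $\mu=w^+$, we have $\mathrm{gain}(h)=\mu-err_h$. Put

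$$\Delta=\mu-err_*,\qquad g=\ln(\mu/\Delta).$$

Then (1) reads $\mathrm{gain}(h)\ge\Delta/\rho$. If $\Delta=0$, the monomial `false` is optimal, and we set $g=\infty$. We write $|LS|$ for the encoding length of the sample, and $\log$ for the base-2 logarithm.

**Definition 1.** Let $\gamma,\tau\in[0,1)$ and $K>0$. We say that $\mathcal M$ is *$(\tau,K,\gamma)$-approximable* iff some deterministic algorithm has the following properties:

1. it runs in time $\mathrm{poly}(|LS|)\cdot2^{O(n^\tau)}$;
2. on every sample with $w^+\le w^-$ and $g\le n^\gamma$, it outputs a monomial of ratio $2^{O(n^K)}$.

Polynomial time is the case $\tau=0$. Our lower bounds use the Satisfiability Hypothesis (see [14]) in the following form.

**SH.** *For no $\delta>0$ can the satisfiability of 3CNF formulas with $N$ clauses be decided in deterministic time $2^{O(N^{1-\delta})}$.*

This is stronger than the assumption of [16], because it names the hard problem. That is what allows us to compute exact exponents.

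## 3. Main result

We first give the algorithm. The matching lower bound chains three reductions, following the plan of [16]. The first creates a polynomial gap for hitting set. The second turns it into an exponential gap between gains. The third moves the default class.

### 3.1. The algorithm: Branching on frequent literals

We separate examples according to how many literals they falsify, and branch on literals that are often falsified. Both ideas appear in improper learners [2,6]. In [6], the examples that falsify few literals are handled by polynomial regression. We instead split them into a small number of subcubes, and keep the best one.

Fix an integer $k\ge1$. For each $r\in\{1,\dots,n+1\}$, the algorithm explores a binary tree. A node is a pair $(A,U)$ of disjoint sets of literals, called *adopted* and *undecided*. At the root, $A$ is empty and $U$ contains all $2n$ literals. At a given node:

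- an example is *live* if it satisfies all of $A$;
- its *trace* is the set of literals of $U$ that it falsifies;
- it is *heavy* if it is live and positive, and its trace has at least $r$ literals.

The live examples with a given trace form a *cell*. A cell is exactly the set of examples accepted by a monomial: take $A$, the negations of the literals in the trace, and the other literals of $U$.

At each node, the algorithm records the monomials of the nonempty cells. If there are heavy examples, it selects the literal $\ell\in U$ falsified by the largest weight of them. It then visits $(A,U\setminus\{\ell\})$ and, provided $|A|\le k$, also $(A\cup\{\ell\},U\setminus\{\ell\})$. It finally returns the best monomial among those recorded and `false`.

**Lemma 2.** *The algorithm runs in time $\mathrm{poly}(|LS|)\cdot(2n+1)^k$ and has ratio at most*

$$\min\{m,\ 2(2n+1)^{6ng/k}\}. \tag{2}$$

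**Proof.** A path has length at most $2n$ and contains at most $k+1$ adoptions. Each tree therefore has at most $(2n+1)^{k+2}$ nodes.

Assume $\Delta>0$, and view an optimal monomial $h_*$ as a set of literals. At any node with $A\subseteq h_*\subseteq A\cup U$, the examples accepted by $h_*$ form a union of cells, whose gains sum to $\Delta$. At the root there are at most $m$ nonempty cells, which gives the first bound.

For the second, take $r=\min\{n+1,\lfloor6ng/k\rfloor+1\}$. Ignoring for now the limit on adoptions, follow the path that adopts $\ell$ exactly when $\ell\in h_*$. Stop as soon as the weight $\omega$ of the heavy examples is at most $\Delta/2$. At that node, the cells whose trace has at least $r$ literals contribute at most $\Delta/2$ to the gain of $h_*$. There are at most $(2n+1)^{r-1}$ other cells, so one has gain at least $\Delta/(2(2n+1)^{r-1})$.

It remains to bound the number $j$ of adoptions on this path. If $r=n+1$, no example is heavy and $j=0$. Otherwise $r>6ng/k$. The selected literal is always falsified by heavy examples of weight at least $r\omega/(2n)$, and $\omega$ never increases. Suppose $j\ge1$.

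- Just before the last adoption, $\Delta/2<\omega\le\mu(1-r/(2n))^{j-1}$. Hence $j\le1+(2n/r)(g+\ln2)$. When $g\ge\ln2$, this is at most $1+4ng/r$.
- Each adoption removes live positive examples of weight at least $r\Delta/(4n)$, all rejected by $h_*$. The positive weight rejected by $h_*$ is at most $\mu-\Delta$. Hence $j\le(4n/r)(e^g-1)$. When $g\le\ln2$, this is at most $6ng/r$.

In both cases $j\le k+1$, so the algorithm visits the final node. ∎

### 3.2. First reduction: A polynomial gap

A *hitting set* of a hypergraph $(X,\mathcal E)$ is a subset of $X$ that meets every edge in $\mathcal E$.

**Lemma 3.** *There is a constant $\beta>0$ such that the following holds for each fixed $\delta\in(0,1)$ and all large $N$. Given a 3CNF formula $\phi$ with $N$ clauses and an integer $1\le L\le N$, one can build in time $2^{O(LN^\delta)}$ a hypergraph $(X,\mathcal E)$ with $\mathcal E\neq\emptyset$ and $LN\le|X|\le LN\,\mathrm{polylog}\,N$, such that:*

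- *if $\phi$ is satisfiable, some hitting set has size at most $|X|/L$;*
- *otherwise, no hitting set has size at most $\beta|X|$.*

The idea is to encode assignments as sparse sets of vertices. Any set of density at most $\beta$ can be locally decoded into a short list of assignments. If $\phi$ is unsatisfiable, a few clauses refute the whole list, and this refutation yields an edge that the set misses.

Using dispersers to turn sparse sets into short lists of witnesses goes back to Umans [18]. Our encoding is a multiplicity code [13]. The decoder uses advice as in [17]; see [12] for local list recovery of multiplicity codes.

We start from the quasi-linear PCP theorem [3,7]. It provides an absolute constant $\eta>0$ and a polynomial time map from $\phi$ to a 3CNF formula $\psi$ with $N\,\mathrm{polylog}\,N$ variables and clauses. If $\phi$ is satisfiable, so is $\psi$. Otherwise, every assignment violates at least a fraction $\eta$ of the clauses of $\psi$. By adding unused variables, we may assume that $\psi$ has $N_1\ge N$ variables. Set

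$$\beta=\eta/30,\quad c=\lceil2/\delta\rceil,\quad H=\lceil N_1^{1/c}\rceil,\quad s=\lceil\log^2N\rceil,\quad D=\lceil\log^4N\rceil.$$

Choose a prime $q$ between $8scHD$ and $16scHD$. Let $\mathbb F=\mathbb F_q$ and $t=\lceil(2/\eta)D\ln q\rceil+1$. Note that $N\le q^c\le N\,\mathrm{polylog}\,N$. Identify the variables of $\psi$ with distinct points of $\{0,\dots,H-1\}^c\subseteq\mathbb F^c$.

Let $\mathcal P$ be the space of $c$-variate polynomials over $\mathbb F$ of total degree at most $cH$, and $\Sigma$ the space of those of total degree less than $s$. For $f\in\mathcal P$ and $x\in\mathbb F^c$, the *jet* $J_xf\in\Sigma$ is $f(x+Z)$ with all terms of degree at least $s$ in $Z$ deleted. Put $b=\lceil\log|\Sigma|\rceil=\mathrm{polylog}\,N$, $M=Lb$ and $[M]=\{1,\dots,M\}$.

**Lemma 4.** *In time $2^{O(M+b\log M)}$, one can assign to each $\sigma\in\Sigma$ a nonempty set $\Gamma(\sigma)\subseteq[M]$ of size at most $b$, so that every $B\subseteq[M]$ with $|B|\le M/2$ contains $\Gamma(\sigma)$ for at most $M+1$ values of $\sigma$.*

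The proof is in Appendix A.1. We now define the hypergraph.

- The vertex set is $X=\mathbb F^c\times[M]$, which has the required size.
- The encoding of $f\in\mathcal P$ is $\mathrm{Enc}(f)=\{(x,a):x\in\mathbb F^c,\ a\in\Gamma(J_xf)\}$. It has at most $|X|/L$ vertices.
- For $V\subseteq\mathbb F^c$, call $f\in\mathcal P$ *$V$-valid* if the assignment "$x$ is true iff $f(x)=1$" satisfies every clause of $\psi$ whose variables all lie in $V$.
- A set $E$ is an edge iff there is some $V$ with $|V|\le3tq$ such that $E\subseteq V\times[M]$ and $E$ meets $\mathrm{Enc}(f)$ for every $V$-valid $f$.

Each set $\{x\}\times[M]$ is an edge, so $\mathcal E\ne\emptyset$.

To list the edges, enumerate the sets $V$ and the tuples in $\Sigma^V$. Linear algebra decides in polynomial time whether a tuple consists of the jets of some $f\in\mathcal P$. The tuple determines both $\mathrm{Enc}(f)\cap(V\times[M])$ and whether $f$ is $V$-valid. We can therefore test every subset of $V\times[M]$. The total time is

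$$2^{L N^{1/c}\,\mathrm{polylog}\,N}\le2^{O(LN^\delta)}.$$

If $\psi$ is satisfiable, interpolate a satisfying assignment on the grid by some $f\in\mathcal P$. This $f$ is $V$-valid for every $V$, so $\mathrm{Enc}(f)$ is a hitting set. The unsatisfiable case is proved in Appendix A.2.

### 3.3. Second reduction: Self-improvement on the same variables

Take the hypergraph of Lemma 3 with $L\ge4$, and an integer $1\le d\le|X|/2$. Whatever the value of $d$, we use $n=2|X|$ variables, arranged as two copies of $X$. For $S,R\subseteq X$, let $\langle S,R\rangle$ be the observation whose zeros are $S$ in the first copy and $R$ in the second. The sample has uniform weights, and consists of:

- the positive examples $\langle R,R\rangle$, for all $R\subseteq X$ with $|R|=d$;
- the negative examples $\langle R\cup E,R\rangle$, for the same sets $R$ and all $E\in\mathcal E$, without repetitions.

The numbers $P$ and $Q$ of positive and negative examples satisfy

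$$P\le|X|^d,\qquad P\le Q\le|\mathcal E|\,P. \tag{3}$$

Let $\pi$ be the total weight of these $P$ positive examples.

**Lemma 5.** *If $\phi$ is satisfiable, some monomial accepts no negative example and has gain at least $\pi e^{-4d/L}$. Otherwise, every disjunction of $T$ monomials has gain at most $T\pi e^{-\beta d}$.*

**Proof.** Let $W$ be a hitting set of size at most $|X|/L$. The conjunction of the variables of $W$ in the first copy rejects all negative examples. The fraction of positive examples it accepts is

$$\prod_{i=0}^{d-1}\Bigl(1-\frac{|W|}{|X|-i}\Bigr)\ge(1-2/L)^d\ge e^{-4d/L}.$$

Now let $\phi$ be unsatisfiable. For a monomial $h$, let $W_h$ be the set of variables of the first copy that occur unnegated in $h$. There are two kinds of monomials.

- If $W_h$ is a hitting set, then $|W_h|>\beta|X|$. So $h$ accepts at most a fraction $(1-\beta)^d$ of the positive examples.
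- If $W_h$ misses an edge $E$, then whenever $h$ accepts $\langle R,R\rangle$, it also accepts $\langle R\cup E,R\rangle$.

In a disjunction, match each positive example accepted by a monomial of the second kind with one such negative example. The second copy records $R$, so the matching is injective, and the matched examples contribute zero to the gain. The remaining accepted positive examples weigh at most $T\pi e^{-\beta d}$. ∎

Here $\mu=\pi$, so in the satisfiable case

$$g\le4d/L. \tag{4}$$

### 3.4. Third reduction: Moving the default class

This step adapts the offset gadget of [16]. Let the desired default error be $u/v$, for fixed positive integers with $v>2u$. Add $\lceil\log(vQ)\rceil$ variables, equal to 1 in all existing examples. Then add:

- $uQ-P$ observations, each occurring once with each class;
- $(v-2u-1)Q+P$ further negative examples.

On the new variables, give these observations distinct patterns, none of them all ones. Set their old variables to 1. The sample now has $uQ$ positive and $(v-u)Q$ negative examples, so uniform weights give $\mu=u/v$.

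Lemma 5 remains true, with $\pi=P/(vQ)$. In the satisfiable case, adding the new variables to the monomial rejects all new examples. In the other case, the new examples contribute at most zero to the gain of any hypothesis, and fixing the new variables to 1 does not increase the number of monomials in a disjunction. By (3), the bound (4) becomes

$$g\le4d/L+\ln(u|\mathcal E|). \tag{5}$$

### 3.5. Consequences

For $\gamma,\tau\in[0,1)$, define

$$K_*(\gamma,\tau)=\min\Bigl\{\frac{1+\gamma}2,\ 1+\gamma-\tau\Bigr\}.$$

**Theorem 6** (*The square-root law*). *Consider samples with $w^+\le w^-$.*

1. *Ratio $2(2n+1)^{\sqrt{6ng}}$ is achievable in deterministic polynomial time. Moreover, $\mathcal M$ is $(\tau,K,\gamma)$-approximable for every $K>K_*(\gamma,\tau)$.*
2. *Under SH, $\mathcal M$ is not $(\tau,K,\gamma)$-approximable for any $K<K_*(\gamma,\tau)$. This remains true if the weights are uniform, the promise is strengthened to $g\le\epsilon n^\gamma$ for a fixed $\epsilon>0$, and the output may be a disjunction of $2^{O(n^K)}$ monomials.*
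3. *If $\gamma\ge1/3$, statement 2 also holds with $\mu$ fixed to any rational in $(0,1/2)$.*

The proof is in Appendix A.3. Since $err_*/\mu=1-e^{-g}\le g$, the case $\gamma=0$ covers samples with $err_*\le\epsilon\mu$. Under SH, the existence of a nearly perfect rule therefore lowers the threshold to $1/2$, and no further. At the other end of the scale, we obtain the exponent left open in [16].

**Corollary 7.** *Assume SH, and fix $K,\tau<1$ and a rational $\mu\in(0,1/2)$. No algorithm running in time $\mathrm{poly}(|LS|)\cdot2^{O(n^\tau)}$ finds a monomial of ratio $2^{n^K}$ on all uniformly weighted samples with $w^+=\mu$.*

**Proof.** Apply statement 3 with $\gamma=\max\{K,1/3\}$, and note that $K_*(\gamma,\tau)>\gamma$. ∎

For comparison, when $w^+\le w^-$, ratio $2^{\epsilon n}$ is achievable in polynomial time for each fixed $\epsilon>0$. If $m\le2^{\epsilon n}$, use Lemma 2. Otherwise, enumerating $\mathcal M$ takes polynomial time.

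The first reduction also has a consequence for the case $err_*=0$, where consistency is easy and one asks for a short rule.

**Corollary 8.** *Under SH, for every $\epsilon>0$, no polynomial time algorithm approximates within $n^{1/2-\epsilon}$ the smallest hitting set of a hypergraph on $n$ vertices, or the shortest consistent monomial over $n$ variables.*

The proof is in Appendix A.4, which also recalls the matching folklore $O(\sqrt n)$-approximation.

## 4. Conclusion

The ratio of [16] depends gradually on the position of $err_*$. For a minority positive class, and under SH, the logarithm of the best polynomial time ratio is $\sqrt{ng}$ up to arbitrarily small powers of $n$, at every scale $g=n^\gamma$ with $0\le\gamma<1$. The square root balances the two terms of (2). On a small sample, one observation already carries a fair share of the optimal gain. On a large sample, polynomial time pays for a deep search. The reductions show that no algorithm improves on the exponent where these two regimes meet.

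Three cases are not settled here: constant $\mu$ with $\gamma<1/3$, lower bounds matching the algorithm when $err_*/\mu$ is polynomially small, and samples with a majority positive class.

## Appendix A

### A.1. Proof of Lemma 4, and a list recovery lemma

Choose the sets $\Gamma(\sigma)$ one at a time. For $|B|\le M/2$, let $i(B)$ count the sets chosen so far that lie in $B$, and put $\Phi=\sum_B2^{i(B)}$. Initially $\Phi\le2^M$.

For any such $B$, the probability that $b$ independent uniform elements of $[M]$ all lie in $B$ is at most $2^{-b}$. Some $b$-tuple therefore multiplies $\Phi$ by at most $1+2^{-b}$, and we find it by exhaustive search. After $|\Sigma|\le2^b$ steps we have $\Phi\le e\,2^M$, so $i(B)\le M+1$ for all $B$. ∎

The next lemma is a simple form of the differential equation method of [11]. Its use with lists exponentially large in $s$ follows [10].

**Lemma 9.** *Let $q$ be prime, $G\subseteq\mathbb F_q$, and let $s,D_0$ be positive integers with $sD_0<|G|$. For $y\in G$, let $A_y\subseteq\mathbb F_q^s$, with $\sum_y|A_y|<2^s$. At most $q^{s+1}$ univariate polynomials $p$ of degree at most $D_0$ satisfy*

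$$(p(y),p'(y),\dots,p^{(s-1)}(y))\in A_y\quad\text{for all }y\in G.$$

**Proof.** Multilinear polynomials in $Y_0,\dots,Y_{s-1}$ form a space of dimension $2^s$. Some nonzero multilinear $F$ therefore vanishes on all the $A_y$. Write $F[p]=F(p,p',\dots,p^{(s-1)})$. For any $p$ as in the statement, $F[p]$ has degree at most $sD_0$ and vanishes on $G$. Hence $F[p]=0$.

We show by induction on $j\le s$ that, for a nonzero multilinear $F$ in $Y_0,\dots,Y_{j-1}$, the equation $F[p]=0$ has at most $q+\dots+q^j$ solutions of degree at most $D_0$. For $j=0$ it has none.

For $j\ge1$, write $F=F_1Y_{j-1}+F_0$, where $F_0$ and $F_1$ involve only earlier variables. If $F_1=0$, induction applies directly. Otherwise, induction bounds the number of solutions with $F_1[p]=0$ by $q+\dots+q^{j-1}$.

For any other solution, $F_1[p]$ is nonzero of degree less than $q$, so $F_1[p](y)\ne0$ for some $y$. Differentiate the identity $F[p]=0$ a total of $i\ge0$ times. This expresses

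$$F_1[p](y)\,p^{(j-1+i)}(y)$$

as a fixed polynomial in lower derivatives of $p$ at $y$. Thus $(y,p(y),\dots,p^{(j-2)}(y))$ determines all derivatives of $p$ at $y$. Since $\deg p<q$ and $q$ is prime, it determines $p$. This accounts for at most $q^j$ further solutions. ∎

### A.2. End of the proof of Lemma 3

Let $\phi$ be unsatisfiable, and let $W\subseteq X$ have size at most $\beta|X|$. We construct an edge that $W$ misses.

*Lists at points.* Call $x\in\mathbb F^c$ *crowded* if $W$ contains more than half of $\{x\}\times[M]$. At most a fraction $2\beta$ of the points are crowded. For any other point, Lemma 4 shows that

$$\mathcal L_x=\{\sigma\in\Sigma:\{x\}\times\Gamma(\sigma)\subseteq W\}$$

has at most $M+1$ elements.

*Lists on curves.* Pick a uniform sequence $y_1,\dots,y_D$ of distinct nonzero elements of $\mathbb F$, and independent uniform points $z_1,\dots,z_D\in\mathbb F^c$. For each variable $x$ of $\psi$, let $C_x:\mathbb F\to\mathbb F^c$ be the polynomial curve of degree at most $D$ such that

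$$C_x(0)=x,\qquad C_x(y_i)=z_i\quad(1\le i\le D).$$

Fix $x$. Whatever the $y_i$ are, $C_x$ is uniform among the curves of degree at most $D$ with value $x$ at 0. So $C_x$ is independent of $(y_i)$, and $C_x(y)$ is uniform for each fixed $y\ne0$. Let $G_x$ be the set of $y\ne0$ for which $C_x(y)$ is not crowded. By Markov's inequality,

$$|G_x|\ge(q-1)/2 \tag{6}$$

except with probability at most $4\beta$.

For $y\in G_x$, each $\sigma\in\mathcal L_{C_x(y)}$ defines a vector of $\mathbb F^s$: the derivatives of orders $0,\dots,s-1$, at $\xi=0$, of $\sigma(C_x(y+\xi)-C_x(y))$. Let $A_y$ be the set of these vectors. If $\sigma=J_{C_x(y)}f$, the vector lists the corresponding derivatives of $f\circ C_x$ at $y$, because the deleted terms contribute only multiples of $\xi^s$.

Let $\mathcal P_x$ be the set of univariate polynomials of degree at most $cHD$ whose vector of derivatives lies in $A_y$ for all $y\in G_x$. It depends only on $C_x$ and $W$. For large $N$, we have $q(M+1)<2^s$ and $scHD<(q-1)/2$. When (6) holds, Lemma 9 therefore gives $|\mathcal P_x|\le q^{s+1}$.

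*Separating the lists.* Call $x$ *decodable* if distinct members of $\mathcal P_x$ have distinct value sequences on $y_1,\dots,y_D$. Condition on a curve $C_x$ that satisfies (6). Two distinct members of $\mathcal P_x$ agree on at most $cHD\le(q-1)/2$ points. They agree on all the $y_i$ with probability at most $2^{-D}$. Hence

$$\Pr[x\text{ is not decodable}]\le4\beta+q^{2s+2}2^{-D}\le5\beta$$

for large $N$, since $s\log q=O(\log^3N)$. Fix the $y_i$ and $z_i$ so that at most a fraction $15\beta=\eta/2$ of the clauses contain a variable that is not decodable. Call the other clauses decodable.

*Refuting all candidates.* For $\alpha\in\mathbb F^D$, define an assignment $w_\alpha$ as follows. A variable $x$ is true iff some $p\in\mathcal P_x$ has $p(0)=1$ and $p(y_i)=\alpha_i$ for all $i$.

For each $\alpha$, at least a fraction $\eta/2$ of all clauses are both decodable and violated by $w_\alpha$. Draw $t$ clauses independently. The probability that, for some $\alpha$, no such clause is drawn is at most $q^D(1-\eta/2)^t<1$. So there is a set $\mathcal C$ of at most $t$ decodable clauses such that every $w_\alpha$ violates a member of $\mathcal C$.

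*The missed edge.* Let $V$ be the union of the sets $C_x(\mathbb F)$ over the variables $x$ occurring in $\mathcal C$. It contains these variables, and $|V|\le3tq$. We claim that

$$E=(V\times[M])\setminus W$$

is an edge. Otherwise, some $V$-valid $f$ has $\mathrm{Enc}(f)\cap E=\emptyset$. Then $J_zf\in\mathcal L_z$ for every $z\in V$ that is not crowded.

Take $\alpha=(f(z_1),\dots,f(z_D))$. For each variable $x$ occurring in $\mathcal C$, the polynomial $f\circ C_x$ belongs to $\mathcal P_x$ and takes the values $\alpha$ on the $y_i$. Since $x$ is decodable, no other member of $\mathcal P_x$ does. So $w_\alpha$ makes $x$ true iff $f(x)=1$. As $f$ is $V$-valid, $w_\alpha$ satisfies all of $\mathcal C$, a contradiction.

Thus $E$ is an edge, and $W$ is not a hitting set. ∎

### A.3. Proof of Theorem 6

*Statement 1.* Apply Lemma 2 with $k=\max\{1,\lceil\log m/\log(2n+1)\rceil\}$. The time is polynomial, and $m\le(2n+1)^k$. The ratio is therefore at most

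$$2(2n+1)^{\min\{k,\,6ng/k\}}\le2(2n+1)^{\sqrt{6ng}}.$$

If $g\le n^\gamma$, its logarithm is $O(n^{(1+\gamma)/2}\log n)$.

We may instead take $k=\lceil n^\tau/\log(2n+1)\rceil$. This respects the time bound of Definition 1, and the logarithm of the ratio is $O(n^{1+\gamma-\tau}\log^2n)$. The better of the two choices proves the statement.

*Statement 2.* Since $K<K_*(\gamma,\tau)$, we can choose rationals $\theta$ and $\kappa$ with

$$\max\{\tau,(1+\gamma)/2\}<\theta<1,\qquad K<\kappa<1+\gamma-\theta.$$

Then $\kappa<\theta$ and $1-\theta<\theta$. Choose $\delta\in(0,1)$ so small that $\lambda=1-\theta+\delta\theta$ is less than $\theta$. Given $\phi$ with $N$ clauses, put

$$\nu=N^{1/\theta},\qquad L=\lceil\nu^{1-\theta}\rceil,\qquad d=\lceil\nu^\kappa\rceil.$$

For large $N$ we have $4\le L\le N$ and $d\le|X|/2$, so the first two reductions apply. They produce a sample with

$$\nu\le n\le\nu^{1+o(1)},\qquad\log|\mathcal E|=O(\nu^\lambda),\qquad\log m=O(\nu^\kappa\log\nu+\nu^\lambda).$$

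Run the supposed algorithm on this sample, stopping it if it exceeds its time bound. Accept iff it returns a disjunction of the allowed size with gain at least $\pi2^{-\lceil\beta d/2\rceil}$.

- If $\phi$ is satisfiable, (4) gives $g=O(\nu^{\kappa-1+\theta})=o(n^\gamma)$, so the promise holds. The output has gain at least $\pi e^{-4d/L}2^{-O(n^K)}=\pi e^{-o(d)}$, and we accept.
- Otherwise, Lemma 5 bounds the gain by $2^{O(n^K)}\pi e^{-\beta d}=\pi e^{-(\beta-o(1))d}$, and we reject.

Take any $\theta'$ with $\max\{\tau,\kappa,\lambda\}<\theta'<\theta$. The whole procedure runs in time $2^{O(\nu^{\theta'})}=2^{O(N^{\theta'/\theta})}$, contradicting SH.

*Statement 3.* If $\gamma\ge1/3$, then $1-\theta<(1-\gamma)/2\le\gamma$. We may therefore also require $\lambda<\gamma$. Apply the third reduction. It adds $o(\nu)$ variables and multiplies $m$ by at most a constant. In the satisfiable case, (5) gives

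$$g=O(\nu^{\kappa-1+\theta}+\nu^\lambda)=o(n^\gamma).$$

The rest of the argument is unchanged. ∎

### A.4. Proof of Corollary 8

We may assume $\epsilon<1/2$. Apply Lemma 3 with $0<\delta<\epsilon$ and $L=\lceil N^{1-2\delta}\rceil$. The construction takes time $2^{O(N^{1-\delta})}$. For large $N$ we have $n=|X|\le N^2$, so

$$n^{1/2-\epsilon}\le N^{1-2\epsilon}\le\beta L.$$

An $n^{1/2-\epsilon}$-approximation would thus return a hitting set of size at most $\beta|X|$ exactly when $\phi$ is satisfiable. This contradicts SH.

For monomials, take the all-ones observation as the only positive example, and one negative example with zero set $E$ for each edge $E$. The consistent monomials are exactly the conjunctions of the variables of a hitting set. ∎

The exponent $1/2$ cannot be raised. If $|\mathcal E|\le2^{\sqrt n}$, the greedy algorithm has ratio $1+\ln|\mathcal E|=O(\sqrt n)$. Otherwise, split the vertices into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. Trying all unions of groups then takes polynomial time, and loses a factor of at most $\lceil\sqrt n\rceil$. The same applies to the shortest consistent monomial, which is a hitting set problem on the literals satisfied by all positive examples.
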